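# Polynomial versus Tower Separations between Variants of Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Lieck, Ngo, and Toussaint combined the tree-policies UCB1 and UCB-V with Monte-Carlo (MC) and dynamic programming (DP) backups, and observed that each of the four resulting planners can beat the other three. We show how large these differences can be. Throughout, the tree-policy is applied down to the leaves and untried actions are taken in a fixed order.

Take any finite set of such planners, with arbitrary positive exploration constants, no two of which have the same index on deterministic trees. For every subset we construct deterministic binary trees with $O(D^3)$ nodes on which the planners in the subset converge after polynomially many trials. All the others need a tower of $D$ exponentials to reach an optimal leaf even once. The main tool is a construction that turns the advantage of a planner into a trap for that planner.

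We also give a chain of depth $D$ with zero-mean reward noise. With MC backups and with high probability, UCB-V with its usual constants solves this chain in $D^7$ trials, while UCB1 needs a tower of height $D-O(\ln D)$. Without the noise, UCB-V needs such a tower too.

## Introduction

An implementation of Monte-Carlo tree search (MCTS) has to choose a tree-policy, its constants, and a backup method. Lieck, Ngo, and Toussaint (2017) argued that the variance-based policy UCB-V has the same guarantees in trees as UCB1, and they made it available for DP backups. They also reported that any of the four combinations can be the best one, depending on the problem.

It is natural to ask whether "the same guarantees" can be improved to an instance-wise comparison. In bandits, the regret bound of UCB-V is never worse than that of UCB1 by more than a constant factor, and it is much better when variances are small. One might hope that in trees UCB-V is at most polynomially, or at least at most exponentially, slower than UCB1.

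Our first result rules out every comparison of this kind. In a finite set of distinct UCB1 and UCB-V planners, any subset can be made polynomial while the rest need a tower of exponentials (Theorem 2). This covers all sixteen outcomes for the four planners above. It also covers two copies of UCT whose exploration constants differ by one percent.

The reason applies to a general class of planners with logarithmic bonuses. Suppose that one of them solves some trees unboundedly faster than another finds an optimal leaf, under uniform bounds on the reward gap and range. Then on other trees the first needs a tower while the second is polynomial (Theorem 1).

These constructions have very large constants. Our second result is an explicit environment with a small exponent, in which the variance of pure noise reduces the planning time from a tower to a polynomial (Theorem 3).

We first fix the setting and review earlier work, then prove the general separations and present the example. The longer proofs are in the appendices.

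## Background & Related Work

### Monte-Carlo Tree Search

We consider finite trees with deterministic transitions and two actions, 1 and 2, at each internal node. A trial follows the tree-policy from the root to a leaf, and statistics are updated after the trial. The first visit to a node takes action 1 and the second takes action 2. Later visits maximize an index $B_a$, with ties going to action 1.

At the node under discussion, $n$ is the number of earlier visits, $n_a$ is the number of those that took action $a$, and $x_a=(\ln n)/n_a$. Returns lie in an interval of length at most one. All our planners are unaffected by a common shift of the terminal rewards, so this interval can be moved into $[0,1]$.

**Tree-policies.** UCB1 (Auer, Cesa-Bianchi, and Fischer 2002) and UCB-V (Audibert, Munos, and Szepesvári 2009) use

$$B_a=\widehat R_a+\sqrt{\alpha x_a}\qquad\text{and}\qquad B_a=\widehat R_a+\sqrt{2\zeta\widetilde R_a x_a}+\beta x_a \tag{1}$$

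with $\alpha,\beta,\zeta>0$. In the notation of Lieck et al., $\alpha=8C_p^2$ and $\beta=3c\zeta$. The planner recommends the root action with the larger $\widehat R_a$.

**Backups.** With MC backups, $\widehat R_a$ and $\widetilde R_a$ are the empirical mean and variance of the returns of $a$.

We use DP backups (Keller and Helmert 2013) only on *deterministic trees*, whose only rewards are fixed numbers at the leaves. There $\widehat R_a$ is the largest return seen through $a$. The variance backups of Lieck et al. give $\widetilde R_a=0$, since each action has one successor and one possible reward.

A *standard planner* combines one of the policies (1) with one of these backups. We identify UCB-V planners with DP backups that have the same $\beta$, because their indices coincide on deterministic trees. All other choices count as distinct. We write $g_A(x)$ for the bonus of planner $A$ at zero variance, which is $\sqrt{\alpha x}$ or $\beta x$.

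### Lower Bounds and Comparisons

The closest earlier result is the chain of Coquelin and Munos (2007), on which UCT (Kocsis and Szepesvári 2006) needs a tower of exponentials. Orseau and Munos (2024) corrected the proof for bounded rewards and obtained height $D-O(\ln D)$ at depth $D$. Their UCT bound also uses full-length trials and fixed tie-breaking.

Our lower bounds reuse their recursion, in which a node needs exponentially more visits than its child. What we add is control over which planners are caught by it, together with polynomial upper bounds for the other planners on the same tree. We know of no earlier polynomial-versus-tower separation between two standard planners.

Feldman and Domshlak (2014) compare MC and DP backups. Weichart (2025) reports empirical gains from variance-aware tree-policies with priors. Fan et al. (2024) analyze how variances govern the allocation between two bandit arms with close means, an effect that Theorem 3 uses along a whole path. Shah, Xie, and Xu (2022) pointed out a gap in the original convergence analysis of UCT. We use neither that analysis nor its adaptation to UCB-V.

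The idea that success on one problem implies failure on a related one is familiar from the no free lunch theorem (Wolpert and Macready 1997) and the almost no free lunch theorem (Droste, Jansen, and Wegener 2002). Those results count evaluations of distinct search points. Here the slow planners revisit a polynomial number of leaves.

## Separations for Monte-Carlo Tree Search

### Turning an Advantage into a Trap

All trees in this section are deterministic. Let $\mathrm{mean}_a$ and $\max_a$ be the mean and the maximum of the returns of action $a$ so far. A deterministic planner is *logarithmic* with constant $\kappa\ge1$ if it has three properties:

- Its indices at a node depend only on the parts of earlier trials that start at that node.
- Its choices are unaffected by a common shift of the rewards.
- Its indices satisfy

$$\mathrm{mean}_a+\kappa^{-1}\min(x_a,\sqrt{x_a})\;\le\; B_a\;\le\;{\max}_a+\kappa\max(x_a,\sqrt{x_a}). \tag{2}$$

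Every standard planner is logarithmic, since $\widetilde R_a\le1/4$. By the first two properties, the first $k$ visits to a shifted copy of a tree $G$ inside a larger tree reproduce the first $k$ trials on $G$.

We write $|G|$ for the number of nodes of $G$. Its *range* is the difference between its largest and smallest reward. It has *gap* $\gamma$ if every suboptimal leaf is at least $\gamma$ below the optimum.

Let $W(t)$ count the trials among the first $t$ that end in a suboptimal leaf. The *hitting time* $t_A(G)$ is the number of the first trial of $A$ that ends in an optimal leaf. The *solving time* is

$$s_A(G)=\sup_{t\ge1}W(t)^2/t .$$

Thus $s_A\ge t_A-1$, and for every $t$ the mean return after $t$ trials is within $\sqrt{s_A/t}$ of the optimum. Since $W(t)\le t$ and $\ln(t+1)\le\sqrt t$, for $a,b\ge0$ we have

$$W(t)\le a+b\ln(t+1)\ \text{ for all } t\quad\Longrightarrow\quad s_A\le 2a+2b^2. \tag{3}$$

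Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=\exp(\mathrm{tow}(h))$. Towers will come from iterating the following implication, valid for $0<\theta\le1$:

$$y\ge4/\theta^2\ \text{ and }\ \ln y'\ge\theta y\quad\Longrightarrow\quad \sqrt{y'}\ge\exp(\sqrt y). \tag{4}$$

**Lemma 1.** *Consider a node of a logarithmic planner.*

*(a) If action $a$ is chosen while the index of the other action is at least $\max_a+\delta$, where $0<\delta\le1$, then $n_a\le(\kappa/\delta)^2\ln n$.*

*(b) If $n$ is large enough in terms of $\kappa$, then after $n$ visits each action has been taken at least $(\ln n)/(8\kappa^2)$ times.*

*Proof.* In (a), Eq. (2) gives $\max(x_a,\sqrt{x_a})\ge\delta/\kappa$, so $x_a\ge(\delta/\kappa)^2$.

For (b), let $a$ be taken at least $n/2$ times and consider the last time it is chosen. The node then has at least $n/2-1\ge\sqrt n$ earlier visits, and $B_a\le\max_a+1$ for large $n$. The other action $b$ therefore has $\min(x_b,\sqrt{x_b})\le2\kappa$. Hence $x_b\le4\kappa^2$, which is the required bound on its count. □

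Iterating (b) shows that every leaf of a tree of depth $d$ is reached within $\mathrm{tow}(d+O(1))$ trials. A tower is thus the worst that can happen.

The next lemma builds a tree that is hard for planners that solve one of two given trees quickly, and easy for planners that are slow on both.

**Lemma 2.** *For every $\kappa\ge1$ and $0<\eta\le1/10$ there are $\Lambda,p,D_0$ with the following property. Let $D\ge D_0$ be an integer. Let $G_1,G_2$ have gap $6\eta$ and range at most $w$, where $6\eta\le w\le1-4\eta$. Then there is a tree $H$ with gap $\eta$, range at most $w+4\eta$, and $|H|\le5D^3+D(|G_1|+|G_2|)$, such that every logarithmic planner $A$ with constant $\kappa$ satisfies:*

*(i) If $s_A(G_i)\le(\ln D)/\Lambda$ for some $i$, then $t_A(H)>\mathrm{tow}(D)$.*

*(ii) If $t_A(G_i)>\Lambda\ln D$ for both $i$, then $s_A(H)\le D^p$. Moreover, after any $t\ge D^p$ trials, the mean return of the optimal root action exceeds every return of the other root action.*

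**Construction.** The tree $H$ has a spine of $2D$ segments. Each segment is a *decoy node* followed by $D^2$ *stair nodes*. At every spine node, action 1 exits the spine and action 2 continues along it. The spine ends in a *goal* leaf with reward $6\eta$.

Number all stair nodes from the top. The exit of the $i$th is a leaf with reward $i\epsilon$, where $\epsilon=\eta/(2D^3)$. These rewards increase along the spine and lie in $(0,\eta]$.

The exit of the $j$th decoy node leads to a *decoy*. This is a copy of $G_1$ for $j\le D$ and of $G_2$ for $j>D$, shifted so that its optimal reward is

$$\mu_j=\begin{cases}5\eta-j\eta/D,& j\le D,\\ 4\eta-j\eta/D,& j>D.\end{cases}$$

All suboptimal leaves of a decoy then have reward at most $-\eta$. The stated gap, range, and size follow directly.

A planner that fails on the decoys sees rewards that increase along the spine, and follows them to the goal. A planner that solves the decoys sees larger rewards that decrease along the spine, and faces a chain of the Coquelin–Munos type.

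*Proof of (i) and (ii).* In Appendix I. □

**Theorem 1.** *Let $A$ and $B$ be logarithmic planners. Suppose that $t_B(G)/(1+s_A(G))$ is unbounded over trees $G$ with some fixed gap $\gamma>0$ and range at most some fixed $w<1$. Then there is $p$ such that, for infinitely many $D$, some tree $H$ has*

$$s_B(H)\le D^p\qquad\text{and}\qquad t_A(H)>\mathrm{tow}(D).$$

*The same conclusion holds with $A$ and $B$ exchanged.*

*Proof.* Choose a common $\kappa$, and choose $\eta$ with $6\eta\le\min(\gamma,w)$ and $w+4\eta<1$. Take a sequence of trees $G$ along which the ratio diverges, and put $D=\lfloor\exp(t_B(G)/(2\Lambda))\rfloor$. Then $D\to\infty$ and $t_B(G)>\Lambda\ln D$, and eventually $s_A(G)\le(\ln D)/\Lambda$. Lemma 2 with $G_1=G_2=G$ gives the trees $H$.

These trees satisfy the hypothesis of the theorem with $A$ and $B$ exchanged, so the argument can be repeated. □

For example, let $B$ be UCT. Suppose a logarithmic planner $A$ satisfies $t_A\le f(s_B)$ on all trees, where $f$ is a fixed finite composition of exponentials. Then $t_B=O(1+s_A)$ on each class of trees in the theorem. In this sense, a planner that is never catastrophically slower than UCT gains at most a constant factor over it.

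### Every Subset Can Win

Let $\mathcal P$ be a finite set of standard planners. Consider a family of trees $G_m$, defined for all large real $m$, with $|G_m|\le m$, a common positive gap, and ranges bounded away from one. The family *selects* $\mathcal S\subseteq\mathcal P$ if

$$s_A(G_m)/m\to0\ \text{ for } A\in\mathcal S,\qquad t_A(G_m)/m\to\infty\ \text{ for } A\in\mathcal P\setminus\mathcal S.$$

**Lemma 3.** *The following subsets of $\mathcal P$ can be selected.*

*(a) The planners with DP backups.*

*(b) For any $B\in\mathcal P$, the planners $A$ with $g_A(x)\ge g_B(x)$ for all small $x>0$.*

*(c) The planners with $\zeta>\zeta^*$, provided that $\mathcal P$ consists of UCB-V planners with MC backups and a common $\beta$, and that $\zeta^*>0$ differs from all their values of $\zeta$.*

*Proof.* In Appendix II. □

These three basic distinctions can be combined freely, which gives our main result.

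**Theorem 2.** *Let $\mathcal P$ be a finite set of distinct standard planners, and let $\mathcal S\subseteq\mathcal P$. There are $p$ and $\eta>0$ such that for every large $D$ some deterministic binary tree $H_D$, with at most $6D^3$ nodes, rewards in $[0,1]$, and gap $\eta$, has these properties:*

- *Every $A\in\mathcal S$ has $s_A(H_D)\le D^p$. It recommends the optimal action after every number $t\ge D^p$ of trials.*
- *Every $A\in\mathcal P\setminus\mathcal S$ has $t_A(H_D)>\mathrm{tow}(D)$. It recommends the suboptimal action whenever $\exp(D^3)\le t\le\mathrm{tow}(D)$.*

*Proof.* Suppose that two families select $\mathcal S_1$ and $\mathcal S_2$. Apply Lemma 2 to their members with $m=\ln D$, choosing $\eta$ so small that the range stays bounded away from one. For large $D$ this gives a tree $H_D$ with at most $6D^3$ nodes. Planners in $\mathcal S_1\cup\mathcal S_2$ have hitting time above $\mathrm{tow}(D)$ on it, and all others have solving time at most $D^p$.

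The family $H_{\lfloor\ln m\rfloor}$ therefore selects $\mathcal P\setminus(\mathcal S_1\cup\mathcal S_2)$. It follows that the selectable sets are closed under complement, union, and intersection.

Next we show that they separate any two planners. Lemma 3(a,b) does so if the planners differ in the backup or in $g$. Otherwise both lie in the set $\mathcal P'\subseteq\mathcal P$ of UCB-V planners with MC backups and one particular $\beta$, and they differ in $\zeta$.

By Lemma 3(a,b) and closure, some family selects $\mathcal P\setminus\mathcal P'$. Use it for $G_1$. For $G_2$ use the family of Lemma 3(c) for $\mathcal P'$, with $\zeta^*$ between the two values. Planners outside $\mathcal P'$ fall under Lemma 2(i) whatever they do on $G_2$. The resulting family selects $\{A\in\mathcal P':\zeta<\zeta^*\}$ from $\mathcal P$, which separates the two planners.

Hence every subset of $\mathcal P$ is selectable. Take the trees $H_D$ for $\mathcal S_1=\mathcal S_2=\mathcal P\setminus\mathcal S$ and shift their rewards into $[0,1]$. The time bounds are proved above, and Lemma 2(ii) gives the recommendation for $A\in\mathcal S$.

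Finally, let $A\notin\mathcal S$ and $\exp(D^3)\le t\le\mathrm{tow}(D)$. By Lemma 1(b), the first decoy has at least $D^3/(8\kappa^2)$ visits. In the unshifted tree its mean return is at least $\mu_1-O(\sqrt{\ln D/D^3})>\mu_2$. The goal has not been reached, so all returns of the other root action are at most $\mu_2$. □

## An Example Environment

Lieck et al. attribute the success of UCB-V in their experiments to its preference for branches of high variance. The following environment shows how much this preference can be worth.

**NoisyChain.** There are nodes $1,\dots,D$. At node $j$, action 1 ends the trial with reward $-j\Delta$. Action 2 moves on and pays an independent immediate reward $\pm\sigma$, with both signs equally likely. Moving on from node $D$ leads to a goal with terminal reward $1/4$. We set

$$\Delta=D^{-6},\qquad\sigma=1/(4D).$$

All returns lie in $[-1/2,1/2]$. This is a Coquelin–Munos chain with small steps and added noise. The noise changes no expected return.

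**Theorem 3.** *Consider NoisyChain with MC backups, fixed exploration constants, and large $D$. Statements (a) and (b) each hold with probability $1-O(D^{-1/4}\ln D)$.*

*(a) For UCB-V with $\zeta\ge1$ and $\beta\ge3$, and for all $t\ge D^7$, at least half of the first $t$ trials reach the goal and the optimal action is recommended.*

*(b) UCB1 with any $\alpha>0$ needs at least $\mathrm{tow}(D-O(\ln D))$ trials to reach the goal.*

*(c) If $\sigma$ is replaced by zero, UCB-V with any $\beta,\zeta>0$ also needs at least $\mathrm{tow}(D-O(\ln D))$ trials to reach the goal.*

*Proof.* In Appendix III. □

Part (a) includes the values $c=1$ and $\zeta=1.2$ used by Lieck et al. UCB1 loses a constant fraction of its visits at each node. The counts near the root then become large enough to resolve $\Delta$, and the tower begins. With noise, UCB-V loses only about $D\sqrt{n\ln n}$ of $n$ visits at a node, so it reaches the goal before $\Delta$ matters.

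## Conclusion

Within any finite set of distinct UCB1 and UCB-V planners, every assignment of polynomial and tower running times occurs on some family of deterministic binary trees. Equal worst-case guarantees for these planners therefore cannot be strengthened to an instance-wise comparison, even with a loss of any fixed number of exponentials.

The exponent and the threshold on $D$ in Theorem 2 depend on the planners and are large, so the theorem makes no prediction for problems of ordinary size. Our proofs use the fixed order of untried actions and full-length trials. They do not cover random rollouts or polynomial exploration bonuses.

## Appendix I: Proof of Lemma 2

Put

$$\lambda=2+(2\kappa/\eta)^2,\qquad q=\lceil4\kappa^2\lambda\rceil,\qquad p=q+5,\qquad\Lambda=\lambda(p+1).$$

Then $q\ge24$ and $\Lambda\ge16\kappa^2/\eta^2$. Throughout, $D$ is large in terms of $\kappa$ and $\eta$.

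### Part (i)

Let $s=(\ln D)/\Lambda$ and suppose $s_A(G_i)\le s$. Take all counts just before the first trial that reaches the goal, and let $N_j$ be the count of decoy node $j$. That trial continues at every spine node. Every stair leaf has thus been reached earlier, so each decoy node has $n_2\ge D^2$.

Consider first $J=iD$, the last copy of $G_i$. Lemma 1(b) gives $n_1\ge(\ln D)/(4\kappa^2)$, so

$$B_1\ge\mu_J-\sqrt{s/n_1}\ge\mu_J-\eta/2.$$

All returns of action 2 are at most $\mu_J-\eta$. Lemma 1(a) gives

$$\ln N_J\ge\eta^2D^2/(4\kappa^2). \tag{5}$$

Now let $J-D<j<J$ and $L=\ln N_j\ge\ln N_J$. At decoy node $j$,

$$B_1\ge\mu_j-\sqrt{s/n_1}+\kappa^{-1}\min\big(L/n_1,\sqrt{L/n_1}\big).$$

If the minimum is the square root, then $B_1\ge\mu_j$, because $L\ge\kappa^2s$. Otherwise we use

$$\sqrt{s/n_1}\le \frac{L}{\kappa n_1}+\frac{\kappa s}{4L},$$

whose last term is $O(D^{-2}\ln D)$ by (5). In both cases $B_1\ge\mu_j-\eta/(2D)$.

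All returns of action 2 are at most $\mu_j-\eta/D$, and $n_2\ge N_{j+1}$. Lemma 1(a) yields

$$\ln N_j\ge\theta N_{j+1},\qquad\theta=\eta^2/(4\kappa^2D^2).$$

By (5), $\sqrt{N_J}\ge\max(\mathrm{tow}(1),2/\theta)$. Applying (4) $D-1$ times gives $N_{J-D+1}\ge\mathrm{tow}(D)$. □

### Part (ii)

Let $T=D^p$.

**Step 1: the decoys stay unsolved until time $T$.** We show by induction that after each of the first $T$ trials,

$$n_1\le\lambda\ln(n+1)\quad\text{at every decoy node.} \tag{6}$$

Assume that (6) holds at some time up to $T$. Each decoy then has at most $\lambda\ln(T+1)\le\Lambda\ln D$ visits. None of its optimal leaves has been reached, so all its returns are at most $-\eta$.

Take a spine node $v$ with $n_2\ge1$. Let $r$ be its exit reward if it is a stair node, and let $r=0$ otherwise. Compare the returns of action 2 at $v$ with the baseline $r+\epsilon$. Returns from stair leaves and from the goal are at least the baseline. Each return from a decoy falls short of it by at most one.

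Let $u$ be a visited decoy node such that the $D^2$ stair nodes directly above it all lie strictly below $v$. Each of their leaves has been reached. Together these returns exceed the baseline by at least

$$\epsilon\,\frac{D^2(D^2-1)}2=\frac{\eta(D^2-1)}{4D}\ge\Lambda\ln D,$$

which covers the whole shortfall of the decoy at $u$. Different nodes $u$ use different stair leaves.

If $v$ is a decoy node, this accounts for all decoy nodes below it. If $v$ is a stair node, it accounts for all but the first, whose shortfall is at most $\lambda\ln(n_2+1)$ by (6). Therefore

$$\mathrm{mean}_2\ge0\quad\text{at decoy nodes,} \tag{7}$$

$$\mathrm{mean}_2\ge r+\epsilon-y\quad\text{at stair nodes, where } y=\min\Big(1,\frac{\lambda\ln(n_2+1)}{n_2}\Big). \tag{8}$$

If the next trial exits at a decoy node with $n\ge2$, then (7) and Lemma 1(a) give $n_1\le(\kappa/\eta)^2\ln n$ before that trial. So (6) holds after it. A first visit also respects (6), since $\lambda\ln2\ge1$. This completes the induction.

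**Step 2: few trials exit at stair nodes.** Consider a stair node with $n\ge D^q$ at a time up to $T$. We claim that $B_2\ge r+\epsilon/2$.

If $n_2\ge D^4$, then $y\le\epsilon/2$ and (8) proves the claim. If $n_2<D^4$, then $\ln n\ge\kappa^2\lambda\ln(n_2+1)$, so $x_2\ge\kappa^2y$. The bonus on the left of (2) is then at least $\min(\kappa y,\sqrt y)\ge y$, which again proves the claim.

By Lemma 1(a), such a node is exited only if $n_1\le(2\kappa/\epsilon)^2\ln T=O(D^6\ln D)$. Together with (6), this shows that every spine node is exited at most $D^q$ times in the first $T$ trials.

**Step 3: the planner stays with the goal.** We show that for all $t$, every exit count after $t$ trials is at most $D^q+\lambda\ln(t+1)$. There are at most $4D^3$ spine nodes, so this implies

$$W(t)\le4D^3\big(D^q+\lambda\ln(t+1)\big). \tag{9}$$

Step 2 covers $t\le T$. Suppose the bound holds at some $t\ge T$. Then (9) gives $W(t)\le\eta t/2$. Every trial that reaches the goal passes every spine node, so each spine node has

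$$\mathrm{mean}_2\ge6\eta-\eta/2,\qquad {\max}_1\le5\eta. \tag{10}$$

By Lemma 1(a), the next trial can exit only at a node with $n_1\le(2\kappa/\eta)^2\ln t$. This preserves the bound.

Eqs. (3) and (9) give $s_A(H)\le8D^{q+3}+32\lambda^2D^6\le D^p$. Eq. (10) at the root gives the remaining assertion. □

## Appendix II: Proof of Lemma 3

Let $M$ be the power of two in $[\ln^2m,\,2\ln^2m)$. For large $m$, all three trees below have $O(M)$ nodes, gap $1/4$, and range at most $3/4$. Constants may depend on $\mathcal P$ and $\zeta^*$.

### Part (a)

Take a path $v_1,\dots,v_M$. At $v_i$ with $i<M$, action 1 leads to $v_{i+1}$ and action 2 to a leaf with reward 0. At $v_M$, actions 1 and 2 lead to leaves with rewards $1/4$ and $1/2$. The first trial returns $1/4$.

With DP backups, action 1 has index at least $1/4$ at every $v_i$ with $i<M$, and action 2 has index at least $1/2$ at $v_M$. By Lemma 1(a), each suboptimal leaf is reached at most $1+16\kappa^2\ln t$ times in $t$ trials. Eq. (3) gives $s_A=O(M^2)=o(m)$.

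With MC backups, let $N_i$ be the count of $v_i$ just before the first optimal trial, so that $N_M=1$. At $v_i$ with $i<M$, that trial chooses action 1 by its index. The returns of this action are one $1/4$ and otherwise zeros. Its mean is $1/(4n_1)$ and its variance is at most $1/(16n_1)$.

Put $L=\ln N_i\ge\ln2$. For some constant $C$, the inequality $B_2\le B_1$ implies $\sqrt{L/n_2}\le C\sqrt{L/n_1}$ for UCB1 and $L/n_2\le CL/n_1$ for UCB-V. So $n_2\ge\omega n_1$ for a constant $\omega>0$. Since $n_1=N_{i+1}$, we get $t_A\ge(1+\omega)^{M-1}$, and hence $t_A/m\to\infty$. □

### A Delay Tree

Let $F$ be a complete binary tree with $M$ lowest internal nodes. At each of them, action 1 pays 0 and action 2 pays $1/2$. Every standard planner behaves on $F$ as follows.

1. *The first $M$ visits return 0.* While all returns are zero, each node takes an action of smallest count. These visits therefore reach $M$ different lowest nodes.
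2. *At least half of the visits $M+1,\dots,k$ return $1/2$, for every $k>M$.* After its first visit, a lowest node takes action 1 only if $n_1<n_2$.
3. *At most $M(1+4\kappa^2\ln k)$ of the first $k$ visits return 0.* This follows from Lemma 1(a) at the lowest nodes.

### Part (b)

Write $g=g_B$ and let $\mathcal S$ be the set to be selected. From the two possible forms of the bonus, there is $\rho\in(0,1/3)$ such that $g_A(x)\le g((1-3\rho)x)$ for all $A\notin\mathcal S$ and all small $x$. Put

$$x_0=(1-2\rho)(\ln m)/M,\qquad\Delta=g(x_0).$$

Then $\Delta\to0$ and $\Delta^{-2}=O(\ln^2m)$. At the root, let action 1 pay $\Delta$ and let action 2 lead to $F$.

Let $A\notin\mathcal S$. To reach an optimal leaf, the root must choose action 2 when $n_2=M$. This requires

$$g_A((\ln n)/M)\ge\Delta\ge g_A\big(x_0/(1-3\rho)\big).$$

Hence $t_A\ge m^{(1-2\rho)/(1-3\rho)}$, and $t_A/m\to\infty$.

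Let $A\in\mathcal S$ and suppose the root has $n\ge m^{1-\rho/2}$ visits. If $n_2\le(1+\rho/2)M$, then $x_2\ge(1+\rho)x_0$, so $B_2\ge\sqrt{1+\rho}\,\Delta$. Otherwise property 2 gives $B_2\ge\rho/12\ge2\Delta$. In both cases Lemma 1(a) allows action 1 only if $n_1=O(\Delta^{-2}\ln n)$. With property 3,

$$W(t)\le m^{1-\rho/2}+O(\ln^2m)\ln(t+1).$$

Eq. (3) gives $s_A=o(m)$. □

### Part (c)

Let $u$ be a node whose action 1 pays $-1/4$ and whose action 2 leads to $F$. By Lemma 1(a), action 1 is taken $O(\ln(k+1))$ times in $k$ visits to $u$.

Let $K$ be the number of visits to $u$ before the one that enters $F$ for the $(M+1)$th time. Then $M\le K\le2M$ for large $m$. Until that visit both actions at $u$ have zero variance. So $K$ and the first $K$ returns of $u$ are the same for all planners in $\mathcal P$.

Let $\Sigma_k$ be the sum of the first $k$ returns of $u$, and let $Q_k$ be the sum of their squared deviations from their mean. The sequence $Q_k$ is nondecreasing, and $Q_2=1/32$. An action that leads to $u$ and has count $k$, at a node with $\ln n=L$, has index $b_\zeta(k,L)/k$, where

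$$b_\zeta(k,L)=\Sigma_k+\sqrt{2\zeta Q_kL}+\beta L.$$

Put $L_0=\ln m$ and

$$\Delta=\min_{2\le k\le K}b_{\zeta^*}(k,L_0)/k.$$

Clearly $\Delta\ge-1/4$, and taking $k=K$ shows that $\Delta\le o(1)$. At the root, let action 1 pay $\Delta$ and let action 2 lead to $u$.

For $2\le k\le K$ and $|L-L_0|\le L_0^{1/3}$, the difference

$$b_\zeta(k,L)-b_{\zeta^*}(k,L_0)=\sqrt{2Q_k}\big(\sqrt{\zeta L}-\sqrt{\zeta^*L_0}\big)+\beta(L-L_0) \tag{11}$$

has the sign of $\zeta-\zeta^*$ for large $m$. Its absolute value is at least $\omega\sqrt{L_0}$ for a constant $\omega>0$. Note also that $b_\zeta$ increases with $L$.

Let $\zeta<\zeta^*$. To reach an optimal leaf, the root must choose action 2 when $n_2$ equals the minimizing $k$. By (11) this requires $\ln n>L_0+L_0^{1/3}$. Hence $t_A/m\to\infty$.

Let $\zeta>\zeta^*$ and $L=\ln n\ge L_0-L_0^{1/3}$. We claim that the root has $B_2\ge\Delta+1/K$, whatever the count $k=n_2$. This is clear for $k=1$ and follows from (11) for $2\le k\le K$.

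For $k>K$, property 2 gives $\Sigma_k-\Sigma_K\ge(k-K)/4-C\ln k$ for a constant $C$. Using $Q_k\ge Q_K$ and $\ln k\le\ln K+(k-K)/K$, we obtain

$$b_\zeta(k,L)\ge K\Delta+\omega\sqrt{L_0}-C\ln K+(k-K)\Big(\frac14-\frac CK\Big)\ge k\Big(\Delta+\frac1K\Big),$$

because $\ln K=O(\ln L_0)$. This proves the claim.

Lemma 1(a) and property 3 now give

$$W(t)\le m\exp(-L_0^{1/3})+O(M^2)\ln(t+1),$$

so $s_A=o(m)$ by (3). □

## Appendix III: Proof of Theorem 3

**Concentration.** Fix a node and write the returns of its action 2 as $X_i=Y_i+Z_i$. Here $Y_i$ is the terminal reward and $Z_i$ is the noise collected from this node on. Let $h$ be the number of noise terms in the first $n_2$ returns, so that $n_2\le h\le Dn_2$. Define

$$U=\sum_iZ_i,\qquad V=\sum_i(X_i^2-Y_i^2)-\sigma^2h.$$

The path of a trial, and hence $Y_i$, is determined by the earlier trials. Start from $Y_i$ and add the noise terms in the order in which they are drawn. Adding $\xi=\pm\sigma$ to a partial return $y\in[-1/2,1/2]$ changes its square by $2y\xi+\sigma^2$. Thus $U$ and $V$ are the values at step $h$ of two martingales with increments bounded by $\sigma$.

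For such a martingale started at zero, the maximal Azuma–Hoeffding inequality bounds the probability of reaching absolute value $a$ within $k$ steps by $2\exp(-a^2/(2k\sigma^2))$.

Let $\psi(h)=\ln\max(D^5,h/D)$. The probability of exceeding $\sigma\sqrt{h\psi(h)}$ in absolute value at some $h\in[2^l,2^{l+1})$ is at most $2\exp(-\psi(2^l)/4)$. The sum over $l\ge0$ is $O(D^{-5/4}\ln D)$. With probability $1-O(D^{-1/4}\ln D)$, all nodes at all times therefore satisfy

$$|U|,\,|V|\le\sigma\sqrt{h\ln\max(D^5,n)}. \tag{12}$$

We assume (12) in parts (a) and (b). Bars denote means over the $n_2$ returns, and $L=\ln n$.

**Part (a).** Consider a node with $n\ge D^5$, and put $Q=n_2\widetilde R_2$. Then

$$Q=\sum_i(Y_i-\bar Y)^2+\sigma^2h+V-U(\bar X+\bar Y)\ge\sigma^2h-2\sigma\sqrt{hL}.$$

So $(\sigma\sqrt h-\sqrt L)^2\le Q+L$, which gives $\sigma\sqrt{hL}\le\sqrt{QL}+2L$.

The bonus of action 2, multiplied by $n_2$, is $\sqrt{2\zeta QL}+\beta L$. Since $\zeta\ge1$ and $\beta\ge3$, this is at least $\sqrt2\,\sigma\sqrt{hL}$. Using (12) for $U$, we obtain

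$$B_2\ge\bar Y+(\sqrt2-1)\frac{\sigma\sqrt{hL}}{n_2}\ge\bar Y+0.4\,\sigma\sqrt{L/n}. \tag{13}$$

We show by induction that after $t$ trials every node has

$$n_1\le E(t):=D^5+20\beta D\sqrt{t\ln t}.$$

Suppose trial $t+1$ takes action 1 at some node. We may assume $n\ge D^5$ there, since otherwise the bound is immediate.

- If $t<D^7$, then $\bar Y\ge-D^{-5}\ge-0.2\,\sigma\sqrt{L/n}$.
- If $t\ge D^7$, then $D\,E(t)\le t/2$. At least half of the trials have reached the goal, so $\bar Y\ge1/8-D^{-5}>0$.

In both cases (13) gives $B_2\ge0.2\,\sigma\sqrt{L/n}$, while $B_1\le\beta L/n_1$. Hence $n_1\le20\beta D\sqrt{nL}$, which completes the induction.

So for all $t\ge D^7$, at least half of the trials reach the goal. At the root we then have $\bar Y\ge1/8-D^{-5}$, and (12) gives $|\bar Z|\le\sqrt{(\ln t)/(8Dt)}$. Thus $\widehat R_2>0>\widehat R_1$, and the optimal action is recommended.

**Parts (b) and (c).** Let $N_j$ be the count of node $j$ just before the first trial that reaches the goal. Then $N_D=1$. At a node $j<D$, that trial chooses action 2 by its index, with $n_2=N_{j+1}$ and $\bar Y\le-(j+1)\Delta$.

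In (b), $L\ge\ln2$ implies $\ln\max(D^5,n)\le8L\ln D$. By (12), for large $D$,

$$\bar Z\le\sqrt{\frac{\ln D}{2D}\,x_2}\le\sqrt{\alpha x_2}.$$

So $B_2\ge B_1$ implies

$$2\sqrt{\alpha x_2}\ge\Delta+\sqrt{\alpha x_1}.$$

In (c), $\widetilde R_2\le(D\Delta)^2$. For large $D$ this gives

$$\sqrt{2\zeta\widetilde R_2x_2}\le\Delta/2+\zeta D^2\Delta x_2\le\Delta/2+\beta x_2.$$

So $B_2\ge B_1$ implies

$$2\beta x_2\ge\Delta/2+\beta x_1.$$

In both cases $n_1\ge n_2/4$, and $x_2\ge\theta:=D^{-13}$ for large $D$. That is,

$$N_j\ge\tfrac54N_{j+1}\qquad\text{and}\qquad\ln N_j\ge\theta N_{j+1}.$$

By the first inequality, the counts exceed $4/\theta^2$ within $O(\ln D)$ levels of the bottom. Applying (4) at each remaining level gives $N_1\ge\mathrm{tow}(D-O(\ln D))$. □
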